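# Overfitting Can Be Harmless for Every Norm, and Basis Pursuit Is the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The second descent of overparameterized linear regression has mostly been established one family of norms at a time. Consider $p$ i.i.d. Gaussian features, $n$ samples and noise variance $\sigma^2$. Fitting the noise causes a squared error of about $\sigma^2n/(p-n)$ for the min $\ell_2$-norm solution, and of about $\sigma^2/\ln(p/n)$ for Basis Pursuit (BP). We show that these are the two extreme cases. For every norm whose symmetry group acts irreducibly, the error lies between them, up to universal constants and an additive term of order $\sigma^2/\sqrt n$. Every other norm obeys the same bounds after one linear change of the features, simultaneously for all $n$ below a fixed fraction of $p$. No smoothness, uniform convexity or coordinate structure is needed. A signal adds only the terms that appear in standard bounds for explicitly regularized estimators. We also show that all irreducible norms have the same interpolation peak to first order.

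## 1 Introduction

Large models often predict well after fitting noisy training data exactly. Linear regression is the simplest setting in which this can be analyzed, and the min $\ell_2$-norm solution is now well understood there [3, 5, 19]. An overparameterized model has many exact fits, however, and different training methods select different ones. We would like to know how much of the phenomenon depends on this choice.

Ju, Lin and Liu [15] raised this question and studied the min $\ell_1$-norm solution, known as Basis Pursuit (BP). They proved an error bound that descends like a power of $1/\ln p$, far more slowly than for $\ell_2$. Their proof controls the model error through the solution that fits only the noise, and they suggested that this relation might be useful more widely. Wang, Donhauser and Yang [25] later found the exact rate $\sigma^2/\ln(p/n)$ for BP; see also [7, 18]. Other $\ell_r$-norms are treated in [1, 4, 11].

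Results for general norms are more limited. The bounds of Chinot, Löffler and van de Geer [8] allow adversarial noise, and so do not go below the order of the noise level. Koehler, Zhou, Sutherland and Srebro [16] give sufficient conditions for consistency in terms of effective ranks, but BP with isotropic features does not meet them. Kur and Bizeul [17] use uniform convexity. Barzilai and Shamir [4] allow non-Gaussian features, but require the dual problem to be nearly Euclidean. Kur and Pathak [18] bound the shrinkage of the signal for norms in isotropic position, and note that the orthogonal bias needs further structure. These results leave open the possibility that some highly symmetric norm descends much more slowly than BP, or that its error never falls below a fixed multiple of $\sigma^2$.

Our main contribution is to rule this out. For any norm whose symmetries preserve no proper subspace, fitting the noise costs at most
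$$C\sigma^2\Big(\frac1{\ln(p/n)}+\frac1{\sqrt n}\Big),$$
where $C$ does not depend on the norm. Thus, in the range where the rate of BP is known, its descent is the slowest possible up to a constant. For a norm without symmetries, the same bound holds under a suitable feature covariance, and one covariance serves all sample sizes $n\le p/C$.

The proof explains why the logarithm appears. The error from fitting noise is governed by the variance of the gradient of a convex function. We show that convexity makes this variance logarithmically smaller than the Poincaré bound whenever the expected Hessian is spread over many directions.

Our results concern the cost of fitting noise. They do not say that every norm can learn every signal, and we do not determine the best value of $C$.

## 2 Problem setting

We observe $Y=X\beta+\epsilon$. Here $X\in\mathbb R^{n\times p}$ has i.i.d. standard Gaussian entries, $p>n$, and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma>0$. Let $\|\cdot\|$ be a norm on $\mathbb R^p$, with dual norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm of a vector and for the Hilbert–Schmidt norm of a matrix or tensor. The letters $C,c$ denote positive universal constants.

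The overfitting solution and the noise-only solution are
$$\hat\beta\in\arg\min\{\|b\|:Xb=Y\},\qquad w^I\in\arg\min\{\|w\|:Xw=\epsilon\}.$$
All statements hold for every choice of minimizers. With $\hat w=\hat\beta-\beta$, the expected test error is $|\hat w|^2+\sigma^2$. The use of $w^I$ follows [15], although we do not require it to vanish on the support of $\beta$.

We call the norm *irreducible* if the orthogonal matrices that preserve it have no common invariant subspace other than $\{0\}$ and $\mathbb R^p$. Examples include:

- all norms invariant under permutations and sign changes of the coordinates;
- group norms with equal blocks;
- all unitarily invariant matrix norms, and the matrix max-norm;
- tensor nuclear norms.

Finally, let $g\sim N(0,I_p)$ and $\omega=(\mathbb E\|g\|_*^2)^{1/2}$. For a confidence parameter $\xi$, put
$$\mathcal E=\frac1{\ln(p/n)}+\sqrt{\frac\xi n}.$$

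## 3 Main results

**Theorem 1 (Descent for every irreducible norm).** *Let the norm be irreducible, $1\le\xi\le cn$ and $p\ge n+C\sqrt{n\xi}$. With probability at least $1-Ce^{-\xi}$,*
$$c\,\frac{n}{p-n}\ \le\ \frac{|w^I|^2}{\sigma^2}\ \le\ C\,\mathcal E .$$

To include a signal, let $a,b\ge0$ be any numbers such that
$$\|\beta+w\|\ge\|\beta\|+\|w\|-a-b|w|\quad\text{for all }w\in\mathbb R^p. \tag{1}$$
The choice $(a,b)=(2\|\beta\|,0)$ is always valid. For the $\ell_1$-norm and an $s$-sparse signal, one can take $(0,2\sqrt s)$. For the matrix nuclear norm and a signal of rank $r$, one can take $(0,2\sqrt{2r})$.

**Theorem 2 (Model error).** *Let the norm be irreducible, $1\le\xi\le cn$ and $p\ge Cn$. Suppose that (1) holds with $b\omega\le c\sqrt n$. With probability at least $1-Ce^{-\xi}$,*
$$|\hat w|^2\le C\Big(\sigma^2\mathcal E+\frac{\sigma^2b^2\omega^2}{n}+\frac{\sigma a\omega}{\sqrt n}+\frac{a^2\omega^2}{n}\Big).$$

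Some relation between the norm and the features is necessary. A norm that makes all but $n$ coordinates extremely expensive behaves like least squares at its interpolation peak. The next theorem shows that every such obstruction can be removed by a linear change of variables.

**Theorem 3 (Arbitrary norms).** *For every norm $\|\cdot\|$ on $\mathbb R^p$ there is a positive definite matrix $M$, depending only on the norm, with the following property. For every $n\le p/C$, Theorems 1 and 2 hold for the norm $\|M^{-1}\cdot\|$, without the irreducibility assumption.*

Equivalently, one keeps the original norm, uses features with covariance $M^2$, and measures the excess test error.

These theorems have several consequences.

**(i) The $\ell_1$- and $\ell_2$-norms are the two extremes.** The min $\ell_2$-norm solution attains the lower bound of Theorem 1. BP attains the upper bound, because its squared error is $(1+o(1))\sigma^2/\ln(p/n)$ when $Cn\ln^2n\le p\le\exp(cn^{1/5})$ [25]. So the two solutions compared in [15] enclose the descent of every irreducible norm.

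**(ii) The peak does not depend on the norm.** When $p$ is close to $n$, the two bounds of Theorem 1 have the same order. Even the leading constant is then universal. This addresses, for the noise-only solution, the regime of $p$ slightly above $n$ that was left for future work in [15].

**Corollary 4 (Interpolation peak).** *Suppose that $n\to\infty$, $p/n\to1$ and $(p-n)/\sqrt n\to\infty$. For any sequence of irreducible norms, $\dfrac{(p-n)|w^I|^2}{\sigma^2n}\to1$ in probability.*

**(iii) Overfitting adds one universal term to the usual bounds.** Apart from $\sigma^2\mathcal E$, the terms in Theorem 2 are those of standard bounds for norm-regularized least squares [20]. In particular, for fixed $\sigma$, the overfitting solution is consistent whenever
$$n\to\infty,\qquad p/n\to\infty,\qquad \|\beta\|\,\omega/\sqrt n\to0 .$$
For example, the nuclear norm on $m\times m\times m$ tensors has $\omega\le C\sqrt m$. Tensors of bounded nuclear norm are therefore learned by exact fitting throughout $m\ll n\ll m^3$. When $a=0$, the bound does not depend on the signal strength, a property found for BP in [15].

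**(iv) For proportional $p$ and $n$, Gaussian data are not needed.**

**Corollary 5 (Other distributions).** *Let the entries of $X$ and $\epsilon/\sigma$ be independent and symmetric, with variance one and uniformly bounded fifth absolute moments. Suppose that $n\to\infty$ and $p/n\to\kappa\in(1,\infty)$. For any sequence of irreducible norms, $|w^I|^2\le C\sigma^2/\ln\kappa$ with probability tending to one.*

## 4 Main ideas of the proof

We first replace the regression problem by a projection problem. For $t>0$, consider the cone
$$\mathcal C_t=\{(u_0,u)\in\mathbb R\times\mathbb R^p:\ \|u\|\le tu_0\}.$$
The noise can be fitted with norm at most $\sigma t$ exactly when the kernel of $[-\epsilon/\sigma,\ X]$ contains a nonzero point of $\mathcal C_t$.

Let $\Pi_t=(\Pi_t^0,P_t)$ be the Euclidean projection of $(0,g)$ onto $\mathcal C_t$. For each $d\in(0,p)$ there is a unique $t=t(d)$ with $\mathbb E|\Pi_t|^2=d$ (Appendix A). At this value of $t$, define
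$$V(d)=\mathbb E|P_t|^2,\qquad A(d)=\mathbb E\,\nabla_gP_t .$$
The map $P_t$ has mean zero and is the 1-Lipschitz gradient of a convex function of $g$. Also, $\operatorname{tr}A(d)=d$.

**Proposition 6.** *Let $\|\cdot\|$ be any norm and $V=V(n)$. Suppose that $60\sqrt n\le\Delta\le n$ and $n+\Delta<p$. With probability at least $1-5e^{-c\Delta^2/n}$, we have $\|w^I\|\le\sigma t(n+\Delta)$, and every $w$ with $Xw=\epsilon$ and $\|w\|\le\sigma t(n+\Delta)$ satisfies*
$$\left|\frac{(\sigma,|w|)}{\sqrt{\sigma^2+|w|^2}}-\Big(\sqrt{1-V/n},\ \sqrt{V/n}\Big)\right|\le4\sqrt{\Delta/n}. \tag{2}$$

This step uses standard results on random subspaces [2, 13]. It shows that $|w^I|^2\approx\sigma^2V/(n-V)$. The Gaussian Poincaré inequality gives only $V\le n$, which yields no error bound. The improvement we need is the following, where $\operatorname{Var}$ denotes the sum of the variances of the coordinates.

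**Proposition 7.** *Let $f:\mathbb R^p\to\mathbb R$ be convex with 1-Lipschitz gradient. Put $A=\mathbb E\nabla^2f(g)$, assume that $d=\operatorname{tr}A>0$, and let $q=|A|^2/d$. Then*
$$q\ \le\ \frac{\operatorname{Var}\nabla f(g)}{d}\ \le\ \min\Big\{\frac{1+q}2,\ \frac{C}{\ln(e/q)}\Big\}.$$

For an irreducible norm, $A(d)$ commutes with all the symmetries. Its eigenspaces are therefore invariant, so $A(d)=(d/p)I$ and
$$V(d)\le\frac{Cd}{\ln(ep/d)}\quad\text{for all }1\le d<p. \tag{3}$$
For general norms, Propositions 6 and 7 also give an exact criterion. If $n\to\infty$ and $p\ge2n$, then $|w^I|/\sigma\to0$ in probability if and only if $|A(n)|^2/n\to0$.

Proposition 7 is in the spirit of the inequalities of Talagrand [23] and of Benjamini, Kalai and Schramm [6]. Related Gaussian results appear in [9, 10, 24], and [18] applies one of them to BP. The classical proofs apply hypercontractivity to one partial derivative at a time, and so depend on a good basis. A general norm has no such basis. We work instead with the whole Hessian along the heat flow, in the manner of Eldan's approach to noise stability [12]. The main estimate is the following.

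**Proposition 8.** *Let $f$ be convex with 1-Lipschitz gradient. Let $A,T,F$ be the second, third and fourth derivative tensors of $x\mapsto\mathbb Ef(x+g)$ at $0$. For every $L\ge1$,*
$$|T|^2\le0.9\,|A||F|+CL\big(|A|^2+e^{-L}\operatorname{tr}A\big).$$

What matters is that $0.9<1$. If $h(t)$ is the mean squared Hessian along the flow, the proposition gives $h'\le0.9\sqrt{hh''}+CLh$. A growth rate $h'/h$ much larger than $L$ would then blow up in finite time. Since $h$ is bounded, a Hessian that starts small must remain small until the very end of the flow.

To prove Proposition 8, we sort the entries of $T$ by the eigenvalues attached to their three indices, a device also used in stochastic localization [14]. If the two smallest eigenvalues are comparable, an entropy inequality applies. Otherwise, convexity forces $F$ to correlate with a certain four-tensor. Since $F$ is symmetric, it correlates equally with all three pairings of the indices of that tensor. These pairings are almost orthogonal, which gains a factor $\sqrt3$ and brings the constant below one.

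Without symmetries, we balance the matrices $A(d)$ by a fixed-point argument. Topological methods were used to balance partial derivatives of norms in [22]. Here we need to balance all scales $d$ at once.

**Proposition 9.** *For every norm on $\mathbb R^p$ there is a positive definite $M$ such that the norm $\|M^{-1}\cdot\|$ satisfies (3).*

Finally, as in [8, 15], the vector $\hat w$ fits the noise with a norm not much larger than $\|w^I\|$. Proposition 6 covers all such vectors, and this gives Theorem 2. Complete proofs are in the appendices.

## 5 Conclusions and future work

With Gaussian features and a suitable covariance, every norm fits noise harmlessly when $1\ll n\ll p$. The choice of norm determines which signals can be learned. It also determines where the descent lies between that of the min $\ell_2$-norm solution and that of BP.

Several questions remain. First, we expect that the constant in the upper bound of Theorem 1 can be taken to be $1+o(1)$ when $1\ll\ln(p/n)\ll\sqrt n$. This would make BP exactly extremal, but our proof does not show it. Second, the matrix in Theorem 3 is not explicit, and it would be useful to know whether a classical position of the unit ball can replace it. Third, it remains to determine how far Corollary 5 extends when $p/n\to\infty$. The example in [4] shows that BP can fail for non-Gaussian data when $p$ is exponentially large.

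## A Proof of Proposition 6 (reduction to a projection)

### Properties of the cones

The function
$$f_t(g)=\tfrac12|\Pi_t|^2=\max_{z\in\mathcal C_t}\Big(\langle(0,g),z\rangle-\tfrac12|z|^2\Big)$$
is convex and even, and its gradient $P_t$ is 1-Lipschitz. Gaussian integration by parts gives $\mathbb E\nabla P_t=\mathbb E[P_tg^T]$, whose trace is $d(t):=\mathbb E|\Pi_t|^2$.

Let $t<t'$. The residual $(0,g)-\Pi_{t'}$ lies in the polar cone of $\mathcal C_{t'}$, and $\Pi_t\in\mathcal C_{t'}$. Hence $\langle\Pi_{t'},\Pi_t\rangle\ge\langle(0,g),\Pi_t\rangle=|\Pi_t|^2$, which gives
$$\mathbb E|\Pi_{t'}-\Pi_t|^2\le d(t')-d(t). \tag{4}$$
For $g\ne0$, the point $\Pi_{t'}$ is a nonzero boundary point of $\mathcal C_{t'}$, so it is not in $\mathcal C_t$. Thus $d(t)$ is strictly increasing.

Next,
$$|\Pi_t|=\max\{\langle g,u\rangle:\ \|u\|\le tu_0,\ u_0^2+|u|^2\le1\}.$$
This shows that $|\Pi_t|\le t\|g\|_*$. Replacing $u$ by $(t/t')u$ also shows that $|\Pi_{t'}|\le(t'/t)|\Pi_t|$. Therefore
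$$\sqrt{d(t')}-\sqrt{d(t)}\le\omega\,(t'-t). \tag{5}$$
So $d(t)$ is continuous. Its limits at $0$ and $\infty$ are $0$ and $p$, and hence $t(d)$ is well defined.

### Two published results

Let $Z$ be an $n\times(p+1)$ standard Gaussian matrix and $G\sim N(0,I_{p+1})$.

(a) [2, Theorem 7.1] Let $\delta$ be the expected squared norm of the projection of $G$ onto a closed convex cone. If $\delta\ge n+\lambda$ with $\lambda\ge0$, then $\ker Z$ contains a nonzero point of the cone with probability at least $1-4\exp\big(-\lambda^2/(8(\delta+\lambda))\big)$.

(b) [13] For a closed subset $S$ of the unit sphere, let $W(S)=\mathbb E\max_{v\in S}\langle G,v\rangle$. Then $\mathbb E\min_{v\in S}|Zv|\ge\sqrt{n-1}-W(S)$. If the right side is at least $\lambda\ge0$, Gaussian concentration shows that $\ker Z$ meets $S$ with probability at most $e^{-\lambda^2/2}$.

### Proof of the proposition

Take $Z=[-\epsilon/\sigma,\ X]$, $G=(g_0,g)$ and $\mathcal C=\mathcal C_{t(n+\Delta)}$. Let $\Pi'$ be the projection of $G$ onto $\mathcal C$. It is within distance $|g_0|$ of $\Pi_{t(n+\Delta)}$. Since $60\sqrt n\le\Delta\le n$, it follows that
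$$n+\Delta/2\le\mathbb E|\Pi'|^2\le n+2\Delta. \tag{6}$$
By (a), except with probability $4e^{-c\Delta^2/n}$, the kernel of $Z$ contains a nonzero point of $\mathcal C$. Its first coordinate is positive, and we rescale it to equal $\sigma$. This proves that $\|w^I\|\le\sigma t(n+\Delta)$.

Define the 1-Lipschitz map $\pi(u_0,u)=(|u_0|,|u|)$, and let $\mu=(\sqrt{n-V},\sqrt V)$. Each coordinate $U$ of $\pi(\Pi_{t(n)})$ is a nonnegative 1-Lipschitz function of $g$. Thus
$$\mathbb E\big(U-\sqrt{\mathbb EU^2}\big)^2\le2\operatorname{Var}U\le2 .$$
Put $D=|\pi(\Pi')-\mu|$. By (4) and the triangle inequality in $L^2$, we get $\mathbb ED^2\le(1+\sqrt\Delta+2)^2\le2\Delta$.

Let $S$ be the set of unit vectors $v\in\mathcal C$ with $|\sqrt n\,\pi(v)-\mu|\ge4\sqrt\Delta$. We may assume that it is nonempty. For $v\in S$,
$$|\Pi'-\sqrt n\,v|^2\ge(4\sqrt\Delta-D)_+^2\ge8\Delta-D^2 .$$
Since $G-\Pi'$ lies in the polar cone of $\mathcal C$,
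$$2\sqrt n\,\langle G,v\rangle\le2\sqrt n\,\langle\Pi',v\rangle\le n+|\Pi'|^2-8\Delta+D^2 .$$
Taking the maximum over $S$ and then expectations gives
$$W(S)\le\sqrt n-2\Delta/\sqrt n. \tag{7}$$
By (b), $\ker Z$ misses $S$ except with probability $e^{-\Delta^2/(2n)}$. Applying this to $v=(\sigma,w)/\sqrt{\sigma^2+|w|^2}$ proves (2). ∎

## B Proof of Proposition 8 (bound on the third derivative)

Let $J=\nabla^2f(g)$, which exists almost surely and satisfies $0\preceq J\preceq I$. The tensors $A,T,F$ are fully symmetric, and integration by parts gives
$$A=\mathbb EJ,\qquad T_{ijk}=\mathbb E[J_{ij}g_k],\qquad F_{ijkl}=\mathbb E[J_{ij}(g_kg_l-\delta_{kl})].$$
If $Av=0$, then $Jv=0$ almost surely, so $T$ and $F$ vanish in the direction $v$. By restricting $f$ to $(\ker A)^\perp$, we may assume that $A\succ0$.

Write $T_k$ for the matrix $(T_{ijk})_{ij}$, and $T_v=\sum_kv_kT_k$. For a matrix $N$, let $T(N)$ be the vector $(\langle T_k,N\rangle)_k$, and let $F[N,N]=\langle F,N\otimes N\rangle$.

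Let $b_t$ be a standard Brownian motion in $\mathbb R^p$, and put $u(t,x)=\mathbb Ef(x+\sqrt{1-t}\,g)$. For $t<1$ the function $u$ is smooth. Its spatial derivatives of order at least two are bounded when $t$ is bounded away from $1$. Each $\nabla^ku(t,b_t)$ is a martingale with differential $\nabla^{k+1}u(t,b_t)\,db_t$.

**Lemma 10.** *Let $Q$ be an orthogonal projection with $QAQ\preceq rQ$, where $r>0$. Let $a_i$ be the eigenvalues of $QAQ$ on the range of $Q$. Then*
$$\sum_k|QT_kQ|^2\le2r\sum_ia_i\ln(1/a_i).$$

*Proof.* Work on the range of $Q$. Let $\phi(R)=\operatorname{tr}(R\ln R)$ for $R\succ0$. In an eigenbasis of $R$, with eigenvalues $\mu_i$, all symmetric matrices $Y,H$ satisfy
$$D^2\phi(R)[Y,Y]=\sum_{i,j}Y_{ij}^2\,\frac{\ln\mu_i-\ln\mu_j}{\mu_i-\mu_j}\ge\sum_{i,j}\frac{2Y_{ij}^2}{\mu_i+\mu_j}\ge2\langle Y,H\rangle-\operatorname{tr}(RH^2).$$
The quotient is read as $1/\mu_i$ when $\mu_i=\mu_j$. The first inequality compares the logarithmic and arithmetic means, and the second completes a square.

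Apply Itô's formula to $\phi(R_t)$, where $R_t=Q\nabla^2u(t,b_t)Q+\delta I$ and $\delta>0$. For the $k$-th Brownian coordinate, use the fixed matrix $H=QT_kQ/(r+\delta)$. The last expression above is linear in $(Y,R)$, so by the martingale property its expectation equals its value at time $0$. Hence
$$\mathbb E\phi(R_t)-\phi(R_0)\ge\frac{t}{2(r+\delta)}\sum_k|QT_kQ|^2 .$$
Also $\phi(R_t)\le p(1+\delta)\ln(1+\delta)$. Letting $t\to1$ and $\delta\to0$ proves the lemma. ∎

### Step 1: Choosing a basis

Expand $\mathbb E\langle v+Ng,J(v+Ng)\rangle\ge0$ and optimize over the scale of $v$. For every vector $v$ and every matrix $N$, this gives
$$\langle v,T(N)\rangle^2\le\langle v,Av\rangle\,\big(F[N,N]+|A^{1/2}N|^2\big). \tag{8}$$

Regard $F$ as a symmetric operator on matrices, and let $F_+$ be its positive part. By (8), the linear map
$$(F_+^{1/2}N,\ A^{1/2}N)\mapsto A^{-1/2}T(N)$$
is a contraction. Extend it by zero on the orthogonal complement of its domain. We obtain contractions $Z_1,Z_2$ such that
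$$T(N)=S(N)+A^{1/2}Z_2(A^{1/2}N),\qquad S=A^{1/2}Z_1F_+^{1/2}.$$
Here $|S|^2=\operatorname{tr}(AZ_1F_+Z_1^*)\le|A||F|$. Define
$$K=\max\{1,\ |F|/|A|\},\qquad B=\Big(A^2+\frac{SS^*}{100K}\Big)^{1/2}.$$
The square root is operator monotone, so $B\succeq A$. Moreover, $|B|^2\le1.01|A|^2$ and $|S^*v|\le10\sqrt K\,|Bv|$. Consequently,
$$|\langle v,T(N)\rangle|\le10\sqrt K\,|Bv||N|+|B^{1/2}v||B^{1/2}N|. \tag{9}$$

Rotate the coordinates so that $B=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $0<\lambda_1\le\dots\le\lambda_p$. The *level* of an index $i$ is the integer $\ell(i)$ with $2^{\ell(i)-1}<\lambda_i\le2^{\ell(i)}$. Let $E_\alpha$ be the projection onto the coordinates of level $\alpha$. Applying (9) to matrices with $N=E_\alpha N$ gives
$$|E_\alpha T_v|\le11\sqrt K\,2^{(\alpha+\gamma)/2}|v|\qquad\text{if }v=E_\gamma v\text{ and }\gamma\le\alpha. \tag{10}$$

Call a triple of indices *far* if one of its levels is at least $32$ below both of the others. Call it *near* otherwise.

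### Step 2: Near triples

Let $Q_\alpha=\sum_{\alpha-32<\gamma\le\alpha}E_\gamma$. The two lowest indices of a near triple lie in the range of some $Q_\alpha$. By the symmetry of $T$,
$$\sum_{\rm near}T_{ijk}^2\le3\sum_\alpha\sum_k|Q_\alpha T_kQ_\alpha|^2 .$$
Since $A\preceq B$, Lemma 10 applies to $Q_\alpha$ with $r=2^\alpha$. For $0<a\le r$,
$$ra\ln(1/a)\le r^2+ra\ln(1/r)\le(1+L)r^2+Le^{-L}a .$$
The last step treats the cases $r\ge e^{-L}$ and $r<e^{-L}$ separately. In the second case it uses that $r\ln(1/r)$ increases on $(0,1/e]$.

Each coordinate lies in the range of exactly $32$ of the $Q_\alpha$. Thus $\sum_\alpha\operatorname{tr}(Q_\alpha A)=32\operatorname{tr}A$ and $\sum_\alpha4^\alpha\operatorname{rank}Q_\alpha\le C|B|^2$. We conclude that
$$\sum_{\rm near}T_{ijk}^2\le CL\big(|A|^2+e^{-L}\operatorname{tr}A\big). \tag{11}$$

### Step 3: A test tensor for the far triples

Define matrices $N_m$ and $H_m$ by
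$$(N_m)_{ik}=T_{mik}\,\mathbf 1\{\ell(k)\le\min(\ell(m),\ell(i))-32\},\qquad H_m=N_m+N_m^T .$$
Let $\tau=\sum_m|N_m|^2$. Then $\sum_{\rm far}T_{ijk}^2=3\tau$ and $\sum_m|H_m|^2=2\tau$. We may assume that $\tau>0$. Put
$$W=\sum_m\frac{H_m\otimes H_m}{\lambda_m},\qquad\Gamma_{jm}=\frac{\langle H_j,H_m\rangle}{\sqrt{\lambda_j\lambda_m}},\qquad y=\Big(\sum_m\Gamma_{mm}^2\Big)^{1/2}.$$
Since $\sum_m\lambda_m\Gamma_{mm}=2\tau$, the Cauchy–Schwarz inequality gives
$$|W|=|\Gamma|\ge y\ge2\tau/|B|. \tag{12}$$

Apply (8) with $N=2N_m^T$. Its symmetric part is $H_m$. Its nonzero rows have levels below $\ell(m)$, so $|B^{1/2}N|^2\le4\lambda_m|N_m|^2$. Using $A\preceq B$ and optimizing over $v$, we get
$$\sum_j\frac{\langle T_j,H_m\rangle^2}{\lambda_j}\le F[H_m,H_m]+4\lambda_m|N_m|^2 .$$

The matrix $H_m$ is the restriction of $T_m$ to a set of entries, and this set grows with $m$. Hence $\langle T_j,H_m\rangle=\langle H_j,H_m\rangle$ whenever $j\ge m$. Keep only these terms, divide by $\lambda_m$, and sum over $m$. The result is
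$$\langle F,W\rangle+4\tau\ \ge\ \sum_{j\ge m}\Gamma_{jm}^2\ =\ \frac{|W|^2+y^2}2\ \ge\ |W|\,y. \tag{13}$$

### Step 4: Symmetrizing the test tensor

Since $F$ is symmetric, $\langle F,W\rangle\le|F|\,|\operatorname{Sym}W|$, where $\operatorname{Sym}$ averages over all permutations of the four indices. Eight of the $24$ permutations fix $W$. Each of the other sixteen produces a tensor whose inner product with $W$ equals
$$\Xi=\sum_{j,m}\frac{\operatorname{tr}(H_mH_jH_mH_j)}{\lambda_m\lambda_j}.$$
Therefore $|\operatorname{Sym}W|^2=\langle W,\operatorname{Sym}W\rangle=(|W|^2+2\Xi)/3$.

To bound $\Xi$, we first show that
$$\sum_m\frac{|N_mv|^2}{\lambda_m^2}\le\kappa|v|^2\quad\text{for all }v,\qquad\text{where }\kappa=3\cdot10^{-6}K. \tag{14}$$
Let $v^\alpha=\sum_{\gamma\le\alpha-32}E_\gamma v$. If $\min(\ell(m),\ell(i))=\alpha$, then $(N_mv)_i=(T_{v^\alpha})_{mi}$ and $\lambda_m>2^{\alpha-1}$. The matrix $T_{v^\alpha}$ is symmetric, so the squares of these entries sum to at most $2|E_\alpha T_{v^\alpha}|^2$. By (10) and Young's convolution inequality,
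$$\sum_m\frac{|N_mv|^2}{\lambda_m^2}\le968K\sum_\alpha\Big(\sum_{\gamma\le\alpha-32}2^{(\gamma-\alpha)/2}|E_\gamma v|\Big)^2\le\frac{968\cdot2^{-32}K}{(1-2^{-1/2})^2}\,|v|^2 .$$
This proves (14).

Now expand each $H$ in $\Xi$ as $N+N^T$, which gives sixteen terms. All the $N_m$ are strictly lower triangular. So the term with no transposes and the term with four transposes both vanish.

In each of the other fourteen terms, a transposed factor is followed, in cyclic order, by an untransposed one. After rotating the trace and possibly exchanging $j$ and $m$, the term has the form
$$\sum_{j,m}\frac{\operatorname{tr}(N_m^TN_jU_mU'_j)}{\lambda_m\lambda_j},$$
where each of the families $(U_m)$ and $(U'_m)$ is either $(N_m)$ or $(N_m^T)$. By Cauchy–Schwarz, its absolute value is at most
$$\Big(\sum_{j,m}\frac{|U'_jN_m^T|^2}{\lambda_m^2}\Big)^{1/2}\Big(\sum_{j,m}\frac{|N_jU_m|^2}{\lambda_j^2}\Big)^{1/2}\le\kappa\tau .$$
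Here (14) was applied to the rows of $U'_j$ and to the columns of $U_m$. Thus $|\Xi|\le14\kappa\tau$, and
$$|\operatorname{Sym}W|\le|W|/\sqrt3+0.01\sqrt{K\tau}. \tag{15}$$

### Step 5: Combining the bounds

Insert (15) into (13), divide by $|W|$, and use (12) on both sides. This gives
$$\frac{2\tau}{|B|}\le\frac{|F|}{\sqrt3}+\frac{|B|}{2\tau}\Big(0.01|F|\sqrt{K\tau}+4\tau\Big),$$
or equivalently
$$3\tau\le\frac{\sqrt3}2|B||F|+0.0075\,|F||B|^2\sqrt{K/\tau}+3|B|^2 .$$
Recall that $|B|^2\le1.01|A|^2$. If $\tau\ge K|A|^2/4$, the right side is at most $0.89|A||F|+4|A|^2$. If $\tau<K|A|^2/4$, the definition of $K$ gives $3\tau\le\frac34(|A||F|+|A|^2)$ directly. In both cases, adding (11) proves the proposition. ∎

## C Proof of Proposition 7 (variance of a convex gradient)

Keep $u$ and $b_t$ from Appendix B, and let $h(t)=\mathbb E|\nabla^2u(t,b_t)|^2$. The Itô isometry gives
$$\operatorname{Var}\nabla f(g)=\int_0^1h(t)\,dt,\qquad h'(t)=\mathbb E|\nabla^3u(t,b_t)|^2,\qquad h''(t)=\mathbb E|\nabla^4u(t,b_t)|^2 .$$
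Expanding $J$ in Hermite polynomials shows that $h(t)=\sum_{k\ge0}h_kt^k$, where $h_k\ge0$ is the squared $L^2$-norm of the degree-$k$ part of $J$. We have $h_0=qd$ and $\sum_kh_k=\mathbb E|J|^2\le\mathbb E\operatorname{tr}J=d$. So the variance, which equals $\sum_kh_k/(k+1)$, lies between $qd$ and $(1+q)d/2$.

For the logarithmic bound, let $L=\ln(e/q)\ge1$. Fix $t\le1/2$ and put $s=1-t$. Apply Proposition 8 to the function $z\mapsto f(x+\sqrt s\,z)/s$. Its three tensors are $\nabla^2u$, $\sqrt s\,\nabla^3u$ and $s\nabla^4u$, evaluated at $(t,x)$. Set $x=b_t$, take expectations and use Cauchy–Schwarz. Since $\mathbb E\operatorname{tr}\nabla^2u(t,b_t)=d$ and $e^{-L}d\le h(0)\le h(t)$, we obtain
$$h'\le0.9\sqrt{hh''}+C_1Lh\qquad\text{on }[0,1/2],$$
for a universal constant $C_1\ge5$.

In terms of $\rho=h'/h$, this reads $\rho\le0.9\sqrt{\rho'+\rho^2}+C_1L$. Wherever $\rho\ge20C_1L$, it follows that
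$$\rho'\ge\big((0.95/0.9)^2-1\big)\rho^2\ge\rho^2/10 .$$
Suppose that $\rho(t_0)\ge20C_1L\ge100$ for some $t_0\le1/4$. Then $\rho$ keeps increasing and $(1/\rho)'\le-1/10$. So $\rho$ becomes infinite by time $t_0+1/10<1/2$. This is impossible, because $h$ is positive and analytic on $[0,1)$. Hence $\rho<20C_1L$ on $[0,1/4]$.

Let $t_*=1/(40C_1)$. Then $h(t_*)\le qd\,e^{L/2}=d\,e^{1-L/2}$. For $\theta\in[0,1]$, Hölder's inequality for the power series gives $h(t_*^\theta)\le h(t_*)^\theta d^{1-\theta}$. If $t=t_*^\theta$, then $\theta\ge(1-t)/\ln(1/t_*)$. Therefore
$$h(t)\le e\,d\,\exp\Big(-\frac{(1-t)L}{2\ln(1/t_*)}\Big)$$
for $t\ge t_*$. The same bound holds for $t<t_*$, because then $h(t)\le h(t_*)$. Integrating over $[0,1]$ gives $\operatorname{Var}\nabla f(g)\le Cd/L$. ∎

## D Proof of Proposition 9 (one covariance for all sample sizes)

Let $d_k=pe^{-\sqrt k}$ for $1\le k\le k_0$, where $k_0$ is the first index with $d_k\le1$. Let $\alpha_k$ be proportional to $k^{-2}$ with sum one, so that $\alpha_k\ge1/(2k^2)$.

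For $M\succ0$, let $t_k(M)$ and $A_k(M)$ denote $t(d_k)$ and $A(d_k)$ for the norm $\|M^{-1}\cdot\|$. The projections depend continuously on $(t,M)$ and are bounded by $|g|$, and $d(t)$ is strictly increasing. So $t_k$ and $A_k$ are continuous in $M$. Put
$$\bar A(M)=\sum_k\alpha_kA_k(M)/d_k,$$
which is positive semidefinite with trace one.

### Step 1: Finding $M$ with $\bar A(M)=I/p$

For $R>1$, let $\mathcal M=\{M:I\preceq M\preceq R^{2p}I\}$. Map $M\in\mathcal M$ to the matrix obtained from $M+I/p-\bar A(M)$ by clipping its eigenvalues to $[1,R^{2p}]$. Brouwer's theorem gives a fixed point $M$.

At the fixed point, $D=I/p-\bar A(M)$ commutes with $M$. It is negative semidefinite on the eigenspace of $M$ for the eigenvalue $1$. It is positive semidefinite on the eigenspace for $R^{2p}$, and zero on all other eigenspaces. Since $\operatorname{tr}D=0$, we have $D=0$ unless both $1$ and $R^{2p}$ are eigenvalues of $M$.

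Suppose that both are. Then $M$ has consecutive eigenvalues $\lambda<\lambda'$ with $\lambda'\ge R^2\lambda$. Let $Q$ project onto the eigenspaces with eigenvalue at least $\lambda'$, and let $j\in[1,p-1]$ be its rank. Since $D\succeq0$ on the range of $Q$,
$$\operatorname{tr}\big(Q\bar A(M)\big)\le j/p. \tag{16}$$

Choose $\nu$ such that $|v|/\nu\le\|v\|\le\nu|v|$ for all $v$. Fix $k$ and write $t=t_k(M)$. At least one of the following cases occurs.

*Case 1: $t\lambda\le1/R$.* Every $(u_0,u)$ in the cone satisfies $|(I-Q)u|\le\lambda|M^{-1}u|\le\nu u_0/R$. Since $\Pi_t^0\le|g|$,
$$\operatorname{tr}\big((I-Q)A_k\big)=\mathbb E\langle g,(I-Q)P_t\rangle\le\nu p/R .$$
Thus $\operatorname{tr}(QA_k)/d_k\ge1-\nu p/(Rd_k)$.

*Case 2: $t\lambda'\ge R$.* For each unit vector $v$ in the range of $Q$, both points $(\nu/R,\pm v)$ belong to the cone. The residual $(-\Pi_t^0,\ g-P_t)$ lies in the polar cone, so $|\langle g-P_t,v\rangle|\le\nu|g|/R$. Hence $v^TA_kv\ge1-\nu\sqrt p/R$. As $d_k\le p/e$, for $R>\nu\sqrt p$ we get
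$$\operatorname{tr}(QA_k)/d_k\ge(1-\nu\sqrt p/R)\,ej/p .$$

If $R$ is large enough in terms of $p$ and $\nu$, both cases give $\operatorname{tr}(QA_k)/d_k>j/p$. Averaging over $k$ contradicts (16). So $\bar A(M)=I/p$.

### Step 2: Bounding the variance

By Step 1, $A(d_k)\preceq2k^2e^{-\sqrt k}I$. The parameter $q$ of Proposition 7 is therefore at most $\min\{1,2k^2e^{-\sqrt k}\}$. Hence $\ln(e/q)\ge c\sqrt k$ and $V(d_k)\le Cd_k/\sqrt k$.

If $d_k\le d\le d_{k-1}$, then $d-d_k\le d/\sqrt k$ and $\ln(ep/d)\le2\sqrt k$. By (4),
$$V(d)\le2V(d_k)+2(d-d_k)\le\frac{Cd}{\ln(ep/d)} .$$
For $d\ge d_1=p/e$, the bound (3) follows from $V(d)\le d$. ∎

## E Proofs of the main results

### Proof of Theorem 1

Let $V=V(n)$. Proposition 7, with $q=n/p$, gives (3) and $1-V/n\ge(1-n/p)/2$. Suppose that $\Delta\ge60\sqrt n$ satisfies
$$4\sqrt{\Delta/n}\le\tfrac15\sqrt{1-n/p}. \tag{17}$$
Then Proposition 6 applies. On its event, the first coordinate in (2) gives $\sigma^2/(\sigma^2+|w^I|^2)\ge(1-n/p)/4$. The second coordinate then gives
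$$\frac{|w^I|^2}{\sigma^2}\le\frac{8\,(V/n+16\Delta/n)}{1-n/p}\le C\Big(\frac1{\ln(p/n)}+\frac\Delta n\Big). \tag{18}$$
For $p\ge2n$, the last step uses (3). For $p<2n$, it uses $V/n+16\Delta/n\le2$ and $p/(p-n)\le2/\ln(p/n)$.

Take $\Delta=C_2\sqrt{n\xi}$, with $C_2\ge60$ so large that the failure probability in Proposition 6 is at most $5e^{-\xi}$. With suitable constants, the assumptions on $\xi$ and $p$ imply (17). This proves the upper bound.

Every solution of $Xw=\epsilon$ satisfies $|w|^2\ge\epsilon^T(XX^T)^{-1}\epsilon$, an observation also used in [19]. The right side is distributed as $\sigma^2\chi_n^2/\chi_{p-n+1}^2$. Both $n$ and $p-n$ are at least $C\xi$, so the chi-square tail bounds give the lower bound. ∎

### Proof of Theorems 2 and 3

We use only (3), which holds for irreducible norms and for the norm given by Proposition 9. Since $p\ge Cn$, we may assume that $V/n\le1/8$.

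Let $\Delta_j=2^jC_2\sqrt{n\xi}$ for $0\le j\le j_0$, where $j_0$ is the last index with $\Delta_j\le n/128$. The condition $\xi\le cn$ ensures that $j_0\ge1$. Proposition 6 holds for all these values simultaneously, except with probability $\sum_j5e^{-4^j\xi}\le Ce^{-\xi}$. We work on this event.

Write $t_j=t(n+\Delta_j)$. Then $\|w^I\|\le\sigma t_0$. Since $\sqrt{V/n}+4\sqrt{\Delta_j/n}\le1/\sqrt2$, inequality (2) shows that every solution of $Xw=\epsilon$ with $\|w\|\le\sigma t_j$ satisfies
$$|w|\le\sigma\qquad\text{and}\qquad|w|^2\le4\sigma^2\,(V/n+16\Delta_j/n). \tag{19}$$
By (5), we have $t_j-t_0\ge\Delta_j/(5\omega\sqrt n)$ for $j\ge1$.

Now let $w$ be any solution of $Xw=\epsilon$, and put
$$\gamma(w)=\frac{\omega\,(\|w\|-\|w^I\|)}{\sigma\sqrt n},\qquad\gamma_*=\frac{\Delta_{j_0}}{5n}\ge c .$$

Suppose first that $\gamma(w)\le\gamma_*$. Take the least $j\ge1$ with $\gamma(w)\le\Delta_j/(5n)$. Then $\|w\|\le\sigma t_j$ and $\Delta_j/n\le2\Delta_0/n+10\gamma(w)$, so (19) applies.

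Suppose next that $\gamma(w)>\gamma_*$. The point $w'=w^I+(\gamma_*/\gamma(w))(w-w^I)$ also fits the noise, and convexity of the norm gives $\gamma(w')\le\gamma_*$. Thus $|w'|\le\sigma$ and $|w^I|\le\sigma$, which imply $|w|\le\sigma+2\sigma\gamma(w)/\gamma_*$.

In both cases,
$$|w|^2\le C\sigma^2\big(\mathcal E+\gamma(w)+\gamma(w)^2\big). \tag{20}$$

The vector $\hat w$ satisfies $X\hat w=\epsilon$, and $\|\beta+\hat w\|\le\|\beta+w^I\|\le\|\beta\|+\|w^I\|$. By (1), $\|\hat w\|-\|w^I\|\le a+b|\hat w|$. Substituting into (20) gives
$$|\hat w|^2\le C\Big(\sigma^2\mathcal E+\frac{\sigma a\omega}{\sqrt n}+\frac{a^2\omega^2}n+\frac{\sigma b\omega}{\sqrt n}|\hat w|+\frac{b^2\omega^2}n|\hat w|^2\Big).$$
The fourth term, including the factor $C$, is at most $|\hat w|^2/4+C^2\sigma^2b^2\omega^2/n$. The fifth is at most $|\hat w|^2/4$, because $b\omega\le c\sqrt n$. Rearranging proves Theorem 2 for both classes of norms.

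For $p\ge Cn$, the upper bound of Theorem 1 is the case $w=w^I$ of (20). The lower bound of Theorem 1 used no property of the norm. This completes the proof of Theorem 3. ∎

### Proof of Corollary 4

Let $t=t(n)$. The function $|g|^2/2-f_t(g)$ is convex, with 1-Lipschitz gradient $g-P_t$ and expected Hessian $(1-n/p)I$. Proposition 7 gives
$$0\le p-2n+V=\mathbb E|g-P_t|^2\le\frac{C(p-n)}{\ln(ep/(p-n))}=o(p-n).$$
Hence $1-V/n=(1+o(1))(p-n)/n$. Apply Proposition 6 with $\sqrt n\ll\Delta\ll p-n$. With probability tending to one, the first coordinate in (2) gives
$$1+|w^I|^2/\sigma^2=(1+o(1))\,\frac n{p-n}.$$
Since $n/(p-n)\to\infty$, the claim follows. ∎

### Proof of Corollary 5

We use [21, Theorem I] in the following form. Let $Z$ be an $n\times(p+1)$ matrix with entries as in the corollary. For a closed subset $S$ of the unit sphere, put $\delta(S)=\mathbb E(\max_{v\in S}\langle G,v\rangle)_+^2$. Fix $\varrho,\eta\in(0,1)$, and suppose that $\delta(S)\ge\varrho(p+1)$. Then, with probability tending to one as $p\to\infty$:

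- $\ker Z$ misses $S$ if $n\ge(1+\eta)\delta(S)$;
- $\ker Z$ meets $S$ if $n\le(1-\eta)\delta(S)$ and $S$ generates a convex cone.

Take $\Delta=\zeta n$, where $0<\zeta\le1/\ln(e\kappa)$ is fixed and so small that (17) holds for large $n$. We repeat the proof of Proposition 6, with these two statements in place of (a) and (b).

By (6), the set of unit vectors of $\mathcal C$ has $\delta\ge(1+\zeta/2)n$, so $\ker Z$ meets it. By (7) and the Poincaré inequality, the set $S$ from that proof has $\delta(S)\le(1-2\zeta)^2n+1$. If $\delta(S)<n/2$, enlarge $S$ to a closed neighborhood in the sphere with $\delta=n/2$, which exists by continuity. In either case, $\ker Z$ misses $S$.

The conclusion of Proposition 6 thus holds with probability tending to one, and (18) gives $|w^I|^2\le C\sigma^2/\ln\kappa$. ∎
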